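\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Mult}{\operatorname{Mult}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\med}{\mathsf{m}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Level guarantees from the limit law of the discrete total variation:\\
a Tusn\'ady inequality uniform in the number of cells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Let $d$ and $d^c$ be the linear and the cyclic discrete total variation of a uniform multinomial histogram with $n$ cells and $N$ observations. We show that critical values taken from the fixed-$n$ limit law, and raised by a bounded amount, control the level even when $n$ is large compared with $N$. For every $c>2$ and all $N\ge N_0(c)$, the test that rejects when $d^c\ge\sqrt N q+c$, with $q$ the upper $\alpha$-quantile of the limit law, has size at most $\alpha$ for all $n\ge2$ and all $\alpha\le\frac12$. The constant $2$ is optimal. A larger absolute constant works for every $N$; we compute neither this constant nor $N_0$. The same guarantee holds for $d$ if $n$ is even, and for odd $n$ if $\alpha\ge(2+N/n)^{-n}$. For odd $n$ some restriction on $\alpha$ is necessary. We also prove an explicit bound for all $n$, $N$ and $t\ge0$, namely $\E e^{td}\le2\exp\{n\Lambda(t\sqrt{N/n})\}$, where $e^\Lambda$ is the top eigenvalue of the Gaussian transfer operator. It gives a certified Chernoff-type critical value at every level. Both results rest on an exact identity, which reduces the change of the free energy with the mean count to a term carried by tied neighbours, and on a sharp enough inequality for that term.
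\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X\sim\Mult(N;1/n,\ldots,1/n)$, $n\ge2$, and let $\rho=N/n$ be the mean count. For $x\in\R^n$ put
\[
d(x)=\sum_{i=1}^{n-1}|x_{i+1}-x_i|,\qquad d^c(x)=d(x)+|x_1-x_n| .
\]
The values $d=d(X)$ and $d^c=d^c(X)$ are the linear and the cyclic discrete total variation (DTV) of the histogram. The comb test of Bani\'c and Elezovi\'c~\cite{comb} rejects uniformity when $d$ is large. If $W=(W_1,\ldots,W_n)$ is a standard normal vector, then for fixed $n$ and $N\to\infty$
\[
d/\sqrt N\Rightarrow S=d(W)/\sqrt n,\qquad d^c/\sqrt N\Rightarrow S_c=d^c(W)/\sqrt n
\]
by \cite[Theorem~3.1]{BE}. The laws of $S$ and $S_c$ do not involve $N$, and their first four cumulants are explicit~\cite{kamat,BE}.

One would like to take critical values from these laws. The exact law costs $O(nN^3)$ operations~\cite{exact} and has been computed for $n,N\le500$. The rules built from the limit law in \cite[Section~7]{BE} are accurate on exact tables, but each has cases where its size exceeds $\alpha$, or has no proof that it does not. The conclusion drawn there is that a guaranteed level requires the exact tail or a Monte Carlo test. Here we show that the limit law also provides a guarantee. Its error has a sign, and the sign is the safe one, even when $N/n$ is bounded and the limit law is not a valid approximation.

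\paragraph{Relation to the literature.}
For two cells, $d$ is the modulus of a simple random walk. Tusn\'ady's inequality~\cite{BM,CP} then says that $d$ is stochastically smaller than $\sqrt N S+2$. Our main theorem is a version of this for the upper half of the law, with a constant that does not depend on the number of cells. Multivariate couplings such as~\cite{einmahl} have constants that depend on the dimension. The Eaton--Pinelis inequality~\cite{pinelis} is free of the dimension, but it concerns symmetric summands and loses a constant factor in the probability. For Pearson's statistic, the bounds in~\cite{GPR,BO} control an absolute error, so they give no information at small levels.

For the DTV, the mean and the variance are studied in~\cite{part1,part2,part5}. The limit law, its Gaussian extreme tail and its transfer operator are in~\cite{BE}. The regime of bounded $N/n$ and the deep tail at finite $N$ are the last two open problems of that paper. We give a one-sided inequality that covers both, and we know of no earlier comparison of the DTV with its limit that is uniform in $n$.

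Several tools are borrowed. We use Poissonization as in~\cite{holst} and the extremal majorant of Graham and Vaaler~\cite{GV}. The cancellation of first-order terms by reflection is the one described in \cite[Section~5]{BE}. The comparison of the two flanks of a skew law at equal height, in Lemma~\ref{lem:ties}, is in the spirit of van Zwet~\cite{vanzwet}.

\paragraph{Contributions.}
\begin{enumerate}
\item For large $N$, the limit critical value plus any $c>2$ has guaranteed level, uniformly in $n$ and in $\alpha\le\frac12$ (Theorem~\ref{thm:main}). This holds for $d^c$ without restriction, and for $d$ with a lower bound on $\alpha$ when $n$ is odd.
\item An explicit bound on the moment generating function gives a certified critical value for all $n$, $N$ and $\alpha$ (Theorem~\ref{thm:mgf}).
\item The constant $2$ is optimal for $d^c$, and the restriction for odd $n$ cannot be dropped (Proposition~\ref{prop:sharp}).
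\item The free energy per cell, in the Gaussian scaling, increases with the mean count for tilts $t\le1$ (Proposition~\ref{prop:mono}). This explains the sign of the error.
\end{enumerate}
The null is uniform throughout. No proof uses numerical tables.

\paragraph{Organisation.}
Section~\ref{sec:results} states the guarantees and proves their sharpness. Section~\ref{sec:transfer} contains the exact part of the argument and proves Theorem~\ref{thm:mgf}. Sections~\ref{sec:tail} and~\ref{sec:many} prove Theorem~\ref{thm:main}. Sections~\ref{sec:discussion} and~\ref{sec:open} discuss the scope and what remains open.

\section{The level guarantees}\label{sec:results}

Let $q_{1-\alpha}$ and $q^c_{1-\alpha}$ be the $(1-\alpha)$-quantiles of $S$ and $S_c$. They depend on $n$ but not on $N$.

\begin{theorem}[The limit law is conservative]\label{thm:main}
For every $c>2$ there is $N_0(c)$ such that the following holds for all $N\ge N_0(c)$, $n\ge2$ and $0<\alpha\le\frac12$.
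\begin{enumerate}
\item[(a)] $\Pr\bigl(d^c\ge\sqrt N\,q^c_{1-\alpha}+c\bigr)\le\alpha$.
\item[(b)] $\Pr\bigl(d\ge\sqrt N\,q_{1-\alpha}+c\bigr)\le\alpha$, provided that $n$ is even or $\alpha\ge(2+N/n)^{-n}$.
\end{enumerate}
There is an absolute constant $c$ for which (a) and (b) hold for all $N\ge1$.
\end{theorem}

The last sentence follows from the rest, because $d\le d^c\le2N$.

We write $V$ for either of the functions $d,d^c$ on $\R^n$, and $\varphi$, $\bar\Phi$ for the standard normal density and tail. We have
\begin{equation}\label{eq:max}
V(x)=\max_a\,a\cdot x,\qquad a_i=\varepsilon_{i-1}-\varepsilon_i ,
\end{equation}
where each edge carries a sign $\varepsilon_i=\pm1$. For $d$ we put $\varepsilon_0=\varepsilon_n=0$, and for $d^c$ we put $\varepsilon_0=\varepsilon_n$.

Let $e^{\Lambda(\tau)}$ be the top eigenvalue of the kernel $\sqrt{\varphi(x)}\,e^{\tau|x-y|}\sqrt{\varphi(y)}$ of \cite[Remark~4.7]{BE}. The kernel is positive and Hilbert--Schmidt. Hence $\Lambda$ is analytic on $\R$, and it is the limit of the convex functions $n^{-1}\log\E e^{\tau V(W)}$. Near $0$,
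\[
\Lambda(\tau)=\tfrac2{\sqrt\pi}\tau+\tfrac12\sigma_\infty^2\tau^2+O(\tau^3),\qquad\sigma_\infty^2=1.0522\ldots
\]
by \cite[Proposition~4.6]{BE}. Alternating signs in~\eqref{eq:max} and convexity give
\begin{equation}\label{eq:Lambda}
\Lambda(\tau)\ge2\tau^2,\qquad\Lambda'(\tau)\ge2\tau\qquad(\tau\ge0).
\end{equation}

\begin{theorem}[An explicit bound]\label{thm:mgf}
For all $n\ge2$, $N\ge1$ and $t\ge0$,
\[
\E e^{td}\le2\,e^{n\Lambda(t\sqrt\rho)},\qquad\E e^{td^c}\le6\,e^{n\Lambda(t\sqrt\rho)} .
\]
For $t\le1$ both right-hand sides may be multiplied by $e^{-Nt^4/288}$. In particular, for every $\alpha\in(0,1)$,
\begin{equation}\label{eq:cert}
\Pr\Bigl(d\ge\sqrt\rho\,\min_{\tau>0}\frac{n\Lambda(\tau)+\log(2/\alpha)}\tau\Bigr)\le\alpha .
\end{equation}
\end{theorem}

For fixed $\alpha$ and large $n$, the threshold in~\eqref{eq:cert} is $2\sqrt{nN/\pi}+(\sigma_\infty+o(1))\sqrt{2N\log(2/\alpha)}$. The bounded differences inequality~\cite{mcdiarmid} has $4$ in place of $\sigma_\infty^2$.

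\begin{proposition}[Sharpness]\label{prop:sharp}
\begin{enumerate}
\item[(a)] Let $n$ be even and $c<2$. For every large $N$, Theorem~\ref{thm:main}(a) fails at some $\alpha\le\frac12$.
\item[(b)] Let $n$ be odd and $c_N=o(N)$. There are levels $\alpha_N\to0$ with $\Pr(d\ge\sqrt Nq_{1-\alpha_N}+c_N)/\alpha_N\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We have $d^c\ge2|R|$, where $R=\sum(-1)^iX_i$ is a simple random walk with $N$ steps. Take $j\equiv N\pmod2$ with $z=(j-1)/\sqrt N\sim\log N$. Stirling's formula and the midpoint rule give $\Pr(d^c\ge2j)\ge2\bar\Phi(z)\{1+O(z^4/N)\}$. Put $\alpha=\Pr(\sqrt NS_c\ge2j-c)$. In~\eqref{eq:max} only the two alternating vectors have maximal length, so a union bound gives
\[
\alpha\le2\bar\Phi\bigl(z+(2-c)/(2\sqrt N)\bigr)\{1+O(1/N)\}.
\]
This is smaller than $\Pr(d^c\ge2j)$ for large $N$.

(b) For $a=(-1,2,-2,\ldots,2,-1)$, the variable $a\cdot X\le d$ is a sum of $N$ centered i.i.d.\ terms with variance $v=4-6/n$ and third moment $6/n>0$. So its Cram\'er rate at a small fixed $s>0$ is less than $s^2/(2v)$. But $\alpha_N=\Pr(\sqrt NS\ge Ns-c_N)=\exp\{-Ns^2/(2v)+o(N)\}$ by \cite[Proposition~4.8]{BE}.
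\end{proof}

\begin{remark}[Other statistics]
The guarantee is not a general property of multinomial statistics. For $n\ge3$, the argument of (b) applied to one cell shows that the tail of Pearson's statistic can exceed the $\chi^2$ tail by an exponential factor. For $\sum|X_i-\rho|$ with $\rho=\frac12$ and $n\to\infty$, the mean per cell tends to $e^{-1/2}$, which exceeds the Gaussian value $\pi^{-1/2}$. So no bounded shift works there either.
\end{remark}

\section{The transfer operator and the explicit bound}\label{sec:transfer}

\subsection{Increasing runs}

Let $Z_1,Z_2,\ldots$ be i.i.d.\ with all exponential moments finite, and let $\xi,\eta$ be complex. Put
\[
M_n(\xi,\eta)=\E\exp\Bigl\{\xi V(Z_1,\ldots,Z_n)+\ii\eta\sum_{l\le n}Z_l\Bigr\},
\]
and for $p,q\in\{0,1\}$ put
\[
B_k^{pq}=\E\Bigl[\one\{Z_1<\cdots<Z_k\}\,e^{\xi(pZ_1-qZ_k)+\ii\eta\sum_{l\le k}Z_l}\prod_{l<k}\bigl(e^{2\xi(Z_{l+1}-Z_l)}-1\bigr)\Bigr].
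\]
Since $|B_k^{pq}|\le C^k/k!$, the series $B^{pq}(\kappa)=\sum_{k\ge1}B_k^{pq}\kappa^k$ are entire.

Now $d^c$ is twice the total ascent, and $d$ is twice the total ascent plus $Z_1-Z_n$. Write $e^{2\xi x_+}=1+\one\{x>0\}(e^{2\xi x}-1)$ on every edge and expand. The selected edges cut the cells into independent increasing runs. Hence
\begin{equation}\label{eq:runs}
\sum_{n\ge1}M_n\kappa^n=\frac{\kappa\,\partial_\kappa B^{00}}{1-B^{00}}\quad\text{for }d^c,\qquad
\sum_{n\ge1}M_n\kappa^n=B^{11}+\frac{B^{10}B^{01}}{1-B^{00}}\quad\text{for }d .
\end{equation}
For $\xi\ge0$ and $\eta=0$ all coefficients are nonnegative. Comparing radii of convergence shows that the top eigenvalue $\lambda$ of the transfer operator is the unique positive solution of
\begin{equation}\label{eq:root}
B^{00}(1/\lambda)=1 .
\end{equation}

\subsection{An identity, and an inequality for ties}

Fix $\zeta,t>0$ and put $u=e^t$. Let $w_x=e^{-\zeta}\zeta^x/x!$, with $w_x=0$ for $x<0$. The kernel $K(x,y)=\sqrt{w_x}\,u^{|x-y|}\sqrt{w_y}$ has a simple top eigenvalue $\lambda=\lambda(\zeta,t)\ge1$, which is smooth in $(\zeta,t)$. Write the positive eigenvector as $\sqrt{w_x}\,h_x$ with $\sum w_xh_x^2=1$, and extend $h$ to $\mathbb Z$ by
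\[
\lambda h_x=\sum_yu^{|x-y|}w_yh_y .
\]
Then $h$ is a sum of log-convex sequences. So $r_x=h_x/h_{x-1}$ is nondecreasing, lies in $[1/u,u]$, and equals $1/u$ for $x\le0$. A second difference gives
\begin{equation}\label{eq:riccati}
r_{x+1}+1/r_x=2\cosh t+\beta w_x,\qquad\beta=2\lambda^{-1}\sinh t .
\end{equation}
Let $(P,P')$ have the symmetric law $\lambda^{-1}w_xh_xu^{|x-y|}w_yh_y$. In this subsection put $\rho=\E P$ and $\omega=\Pr(P=P')$. First-order perturbation of the eigenvalue gives
\begin{equation}\label{eq:deriv}
\partial_t\log\lambda=\E|P-P'|,\qquad\zeta\,\partial_\zeta\log\lambda=\rho-\zeta .
\end{equation}

\begin{lemma}[The identity]\label{lem:identity}
We have
\[
\tfrac12\,\partial_t\log\lambda=(\rho-\zeta)\coth t+\E[P-\zeta;\,P=P'],
\]
and $(\cosh t+\omega\sinh t)^2\le\rho/\zeta\le\cosh2t+\omega\sinh2t\le u^2$.
\end{lemma}

\begin{proof}
Let $p_x$ and $q_x$ be the probabilities of $P'<x$ and $P'>x$ given $P=x$. By the eigenvalue equation,
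\[
1/r_x=\cosh t+(1-2p_x)\sinh t,\qquad r_{x+1}=\cosh t+(1-2q_x)\sinh t .
\]
By symmetry $\E(1-2q_P)=\omega$. From $xw_x=\zeta w_{x-1}$ we obtain
\[
\rho=\zeta\,\E r_{P+1}^2,\qquad\E[P/r_P]=\zeta\,\E r_{P+1}=\zeta(\cosh t+\omega\sinh t).
\]
The first relation gives the bounds on $\rho/\zeta$, by Jensen's inequality and $|1-2q_x|\le1$. The second reads $\E[P(2p_P-1)]=(\rho-\zeta)\coth t-\zeta\omega$. Finally
\[
\tfrac12\E|P-P'|=\E[P(p_P-q_P)]=\E[P(2p_P-1)]+\E[P;P=P'].\qedhere
\]
\end{proof}

Without the tie term, the identity would say that $\lambda$ depends only on $\sqrt\zeta\sinh t$, and so equals its Gaussian limit at that argument. The trivial bound $\E(P\mid P=P')\le\zeta u$ is too weak for our purpose. We need a bound of second order in $t$.

\begin{lemma}[Ties are low]\label{lem:ties}
$\E(P\mid P=P')\le\zeta\cosh2t$.
\end{lemma}

\begin{proof}
\emph{The two flanks.} We first show that
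\begin{equation}\label{eq:flank}
x<y\ \text{ and }\ w_x\le w_y\quad\Longrightarrow\quad r_xr_{y+1}\le1 .
\end{equation}
For $x\le0$ this is clear, and we use induction on $x$. Let $x\ge1$. The inequality $w_x\le w_y$ says that $\zeta$ is at least the geometric mean of $x+1,\ldots,y$. So $\zeta^2\ge(x+1)y\ge x(y+1)$, and therefore
\[
w_{x-1}=w_x\,x/\zeta\le w_y\,\zeta/(y+1)=w_{y+1}.
\]
By induction $r_{y+2}\le1/r_{x-1}$. Then~\eqref{eq:riccati} gives
\[
r_x=2\cosh t+\beta w_{x-1}-1/r_{x-1}\le2\cosh t+\beta w_{y+1}-r_{y+2}=1/r_{y+1}.
\]

\emph{Comparison at equal height.} Put $g_x=h_{x-1}h_x$ and $\phi(r)=2\cosh t-r-1/r$, so that $\phi(r_x)\ge0$. By~\eqref{eq:riccati},
\begin{equation}\label{eq:turan}
g_x\{\beta w_x+\phi(r_x)\}=h_{x-1}h_{x+1}-h_x^2=g_{x+1}\{\beta w_x+\phi(r_{x+1})\}.
\end{equation}
For $0<\ell<\ell^*=\max w$, the set $\{x:w_x>\ell\}$ is an interval $[a,b]$ with $a=a(\ell)$ and $b=b(\ell)$. Define the positive functions
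\[
E_-(\ell)=g_a\{\beta\ell+\phi(r_a)\},\qquad E_+(\ell)=g_{b+1}\{\beta\ell+\phi(r_{b+1})\}.
\]
By~\eqref{eq:turan} they are continuous and agree at $\ell^*$. Their slopes are $\beta g_a$ and $\beta g_{b+1}$.

Since $w_{a-1}\le\ell<w_b$, \eqref{eq:flank} and the monotonicity of $r$ give $r_{a-1}\le r_{b+1}\le1/r_{a-1}$. Hence $\phi(r_{b+1})\ge\phi(r_{a-1})$. Now use~\eqref{eq:turan} at $x=a-1$, together with $g_a\ge u^{-2}g_{a-1}$ and $\ell\ge w_{a-1}$. This yields
\[
\beta\ell+\phi(r_{b+1})\ge\beta\ell+\phi(r_{a-1})\ge u^{-2}\{\beta\ell+\phi(r_a)\}.
\]
So $g_{b+1}\le u^2g_a$ at every level where $E_+<E_-$. Integrating from such a level up to the next zero of $E_--E_+$, we find, for every $\ell$,
\[
\beta\int_\ell^{\ell^*}(g_{b+1}-g_a)=E_-(\ell)-E_+(\ell)\le\beta(u^2-1)\int_\ell^{\ell^*}g_a .
\]
A second integration gives $\int_0^{\ell^*}\ell\,g_{b+1}\,d\ell\le u^2\int_0^{\ell^*}\ell\,g_a\,d\ell$, that is,
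\begin{equation}\label{eq:cross}
\sum_x(w_{x-1}^2-w_x^2)_+\,g_x\le u^2\sum_x(w_x^2-w_{x-1}^2)_+\,g_x .
\end{equation}

\emph{Conclusion.} Given $P=P'$, the law of $P$ is proportional to $w_x^2h_x^2$. Let $R=P/\zeta$ under this law. Since $w_{x-1}=w_xx/\zeta$ and $g_x/h_x^2\in[1/u,u]$, inequality~\eqref{eq:cross} implies
\[
u^{-2}\,\E(R^2-1)_+\le u^2\,\E(1-R^2)_+ .
\]
For every $s>0$ we have $R\le\frac12(s+s^{-1})+\frac s2(R^2-1)$. Take $s=u^{-2}$ where $R\ge1$ and $s=u^2$ where $R<1$. Then $\E R\le\cosh2t$.
\end{proof}

\subsection{Monotonicity in the mean count}

For $\rho>0$ define the free energy
\begin{equation}\label{eq:psi}
\psi(\rho,t)=\min_{\zeta>0}\{\log\lambda(\zeta,t)+\zeta-\rho+\rho\log(\rho/\zeta)\}.
\end{equation}
By~\eqref{eq:deriv} and Lemma~\ref{lem:identity} the minimum is attained. Every minimiser satisfies $\E P=\rho$ and lies in $[\rho/u^2,\rho]$, so the two uses of $\rho$ agree.

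\begin{proposition}[Monotonicity]\label{prop:mono}
For fixed $\tau>0$, the function $\rho\mapsto\psi(\rho,\tau/\sqrt\rho)$ is increasing on $\rho\ge\tau^2$. For $0<t\le1$ and all $\rho>0$,
\[
\psi(\rho,t)\le\Lambda(t\sqrt\rho)-\rho t^4/288 .
\]
\end{proposition}

\begin{proof}
The function is a minimum of smooth functions over a locally bounded range of $\zeta$, so it is locally Lipschitz. At almost every $\rho$, with $t=\tau/\sqrt\rho$ and $\zeta$ a minimiser,
\[
J:=\rho\,\frac{d}{d\rho}\psi(\rho,\tau/\sqrt\rho)=\rho\log\frac\rho\zeta-\frac t2\,\partial_t\log\lambda .
\]
Write $\sqrt{\rho/\zeta}=(1+v)\cosh t$, so that $v\ge\omega\tanh t$. Lemmas~\ref{lem:identity} and~\ref{lem:ties} give
\[
\tfrac12\partial_t\log\lambda\le(\rho-\zeta)\coth t+2\zeta\omega\sinh^2t\le(\rho-\zeta)\coth t+2\zeta v\sinh t\cosh t .
\]
Put $A=2\log\cosh t-t\tanh t$ and $B=t\coth t-1$. Using $2(1+v)^2\log(1+v)\ge2v+3v^2$, we get
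\[
\frac J{\zeta\cosh^2t}\ge A(1+2v)-2Bv+(2-B+2\log\cosh t)\,v^2 .
\]
We have $A'(t)=(\sinh t\cosh t-t)/\cosh^2t\ge2t^3/(3\cosh^2t)$ and $\cosh^21<2.4$. So $A\ge t^4/14.4$ for $t\le1$. Also $B\le t^2/3\le2\log\cosh t$. The right-hand side is therefore at least
\[
A-2Bv+2v^2\ge A-B^2/2\ge t^4\bigl(\tfrac1{14.4}-\tfrac1{18}\bigr)=t^4/72 .
\]
Since $\zeta\cosh^2t\ge\rho/4$, it follows that $\frac d{d\rho}\psi(\rho,\tau/\sqrt\rho)\ge\tau^4/(288\rho^2)$.

It remains to integrate up to $\rho=\infty$. Taking $\zeta=\rho$ in~\eqref{eq:psi} gives $\psi\le\log\lambda\le(2j)^{-1}\log\Tr K^{2j}$. For fixed $j$ this trace is a moment generating function of $d^c$ for $2j$ independent Poisson counts, and it tends to $\E e^{\tau d^c(W_1,\ldots,W_{2j})}$. Letting $j\to\infty$ gives $\limsup_{\rho\to\infty}\psi(\rho,\tau/\sqrt\rho)\le\Lambda(\tau)$.
\end{proof}

\subsection{A fixed number of observations}

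\begin{lemma}\label{lem:depoi}
For $\rho=N/n$ and $t>0$ we have $\E e^{td}\le2e^{n\psi(\rho,t)}$ and $\E e^{td^c}\le6e^{n\psi(\rho,t)}$.
\end{lemma}

\begin{proof}
Let $\zeta$ be a minimiser in~\eqref{eq:psi}. Let $Q$ be the law of $n$ independent $\Poi(\zeta)$ counts tilted by $e^{tV}$, with normalizing constant $M$. For $d$ we have $M=\langle\sqrt w,K^{n-1}\sqrt w\rangle\le\lambda^n$. For $d^c$ we have $M\le\lambda^{n-2}\Tr K^2\le2\lambda^n$, because $\Tr K^2=1+2B_2^{00}$ and $B_2^{00}\le\lambda^2-\lambda$ by~\eqref{eq:root}.

Let $I$ be a set of pairwise non-adjacent cells, with total count $N_I$. Given the other counts, $e^{tV}$ is a product $F$ of log-convex sequences in the counts of $I$. Thus
\[
F(x)F(x+e_i+e_j)\ge F(x+e_i)F(x+e_j)\qquad(i,j\in I).
\]
Let $z_m$ be the mean of $F$ when $m$ observations fall uniformly into $I$. The Cauchy--Schwarz inequality gives $z_{m+1}^2\le z_mz_{m+2}$. So for each $m\ge1$ there is $r>0$ with $z_j\ge z_mr^{j-m}$ for all $j$.

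The conditional law of $N_I$ is proportional to $z_j(|I|\zeta)^j/j!$. Its mass at $m$ is therefore at most the mass of some Poisson law at $m$, and so at most $1/s(m)$, where $s(m)=m!\,e^m/m^m$ and $s(0)=1$. Since $s(m)/m$ decreases,
\[
s(N)\,\E_Q[N_I/N;\ \text{total}=N]\le\E_Q[s(N_I);\ \text{total}=N]\le1 .
\]
The cells of a path split into two such sets, and those of a cycle into at most three. Hence $s(N)\,Q(\text{total}=N)$ is at most $2$ or $3$, respectively. To finish, note that
\[
s(N)\,Q(\text{total}=N)=M^{-1}\,\E e^{tV(X)}\,e^{-n\{\zeta-\rho+\rho\log(\rho/\zeta)\}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mgf}]
For $t\le1$ combine Lemma~\ref{lem:depoi} with Proposition~\ref{prop:mono}. For $t\ge1$ we have $tV(X)\le2Nt^2\le n\Lambda(t\sqrt\rho)$ by~\eqref{eq:Lambda}. Markov's inequality gives~\eqref{eq:cert}.
\end{proof}

\section{From the explicit bound to the tail}\label{sec:tail}

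Fix $c>2$, and fix $T$ with $\pi/c<T<\pi/2$. Below, $C$ and $\delta$ denote large and small positive constants, which may change from line to line and do not depend on $n$, $N$ or $\alpha$. Put
\[
\epsilon=\rho^{-1/2},\qquad Y=V(W),\qquad G(y)=\Pr(Y\ge y).
\]
Let $\med$ be the median of $Y$. The central limit theorem for one-dependent sums~\cite{HR} gives $\med=n\Lambda'(0)+o(\sqrt n)$, and so $\med\asymp n$ for all $n\ge2$.

Suppose that Theorem~\ref{thm:main} is false. Then there is a sequence of admissible triples $(N,n,y)$, with $N\to\infty$ and $y\ge\med$, such that
\begin{equation}\label{eq:false}
\Pr\bigl(V(X)\ge\sqrt\rho\,y+c\bigr)>G(y).
\end{equation}
In particular $\sqrt\rho\,y\le2N$, so $\rho\ge\delta$. All limits below are taken along this sequence. After passing to a subsequence, we are in one of four ranges:
\begin{enumerate}
\item[I.] $\rho$ is bounded.
\item[II.] $\rho\to\infty$ and $y\ge26n\sqrt{\log\rho}$.
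\item[III.] $\rho\to\infty$, $y<26n\sqrt{\log\rho}$ and $n\le\rho^{\delta_0}$.
\item[IV.] $\rho\to\infty$, $y<26n\sqrt{\log\rho}$ and $n>\rho^{\delta_0}$.
\end{enumerate}
The absolute constant $\delta_0>0$ is chosen in Section~\ref{ssec:few}. We contradict~\eqref{eq:false} in each range.

\subsection{Two lemmas}

\begin{lemma}\label{lem:iso}
For $\med\le y\le y'$,
\[
G(y')\le G(y)\exp\Bigl\{-\frac{y'-y}{12\sqrt n}\Bigl(1+\frac{y'-\med}{2\sqrt n}\Bigr)\Bigr\},\qquad G(y)\le e^{-(y-\med)^2/(8n)} .
\]
\end{lemma}

\begin{proof}
The function $V$ is $2\sqrt n$-Lipschitz. By the Gaussian isoperimetric inequality~\cite{borell}, $\bar\Phi^{-1}\circ G$ increases with slope at least $1/(2\sqrt n)$, and it vanishes at $\med$. Now use $\varphi(s)/\bar\Phi(s)\ge(1+s)/3$ and $\bar\Phi(s)\le e^{-s^2/2}$ for $s\ge0$.
\end{proof}

By the second bound, the condition $\alpha\ge(2+\rho)^{-n}$ excludes range~II. This is the only use of that condition.

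The next lemma compares the tails of two variables $U$ and $U'$. Their \emph{tilted laws} are their laws reweighted by $e^{tx}$, and $\chi,\chi'$ are the characteristic functions of the tilted laws.

\begin{lemma}[Tilting]\label{lem:tilt}
Consider a sequence of data $(U,U',k,t,\sigma)$ with $t\to0^+$ and $\sigma\to\infty$. Suppose that the tilted law of $U'$ has a density $f$ with $\sigma f(k+\sigma s)\to\varphi(s)$ uniformly in $s$. Put $\mathcal E=\sigma\int_{-T}^T|\chi-\chi'|$. Then eventually
\[
\frac{\Pr(U\ge k+c)}{\Pr(U'\ge k)}\le\frac{\E e^{tU}}{\E e^{tU'}}\exp\Bigl\{-\delta t+C\mathcal E\Bigl(1+\frac1{t\sigma}\Bigr)\Bigr\}.
\]
\end{lemma}

\begin{proof}
Put $h=2\pi/T$. By the theorem of Graham and Vaaler~\cite{GV}, $e^{-tx}\one\{x\ge0\}$ has an integrable majorant $m$, with Fourier transform supported in $[-T,T]$, such that
\[
\int m=\frac h{1-e^{-th}}=\frac1t+\frac\pi T+o(1).
\]
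The means of $m(\cdot-k-c)$ under the two tilted laws differ by at most $C\mathcal E/(t\sigma)$. With $f_*=\sup f\sim(\sigma\sqrt{2\pi})^{-1}$, we obtain
\[
\frac{\Pr(U\ge k+c)}{\E e^{tU}}\le\frac{\Pr(U'\ge k+c)}{\E e^{tU'}}+e^{-t(k+c)}\Bigl\{\Bigl(\frac\pi T+o(1)\Bigr)f_*+\frac{C\mathcal E}{t\sigma}\Bigr\}.
\]
On the other hand,
\[
\frac{\Pr(k\le U'<k+c)}{\E e^{tU'}}=e^{-tk}(c+o(1))f_*,\qquad\frac{\Pr(U'\ge k)}{\E e^{tU'}}\asymp\frac{e^{-tk}}{1+t\sigma}.
\]
The claim follows because $c>\pi/T$.
\end{proof}

We also need the mean absolute difference of two independent $\Poi(\rho)$ counts. By \cite[Remark~3.5]{BE} and the integral formula for the Bessel functions, it equals
\[
\mu_1(\rho)=2\rho e^{-2\rho}\{\mathrm I_0(2\rho)+\mathrm I_1(2\rho)\}=\frac{8\rho}\pi\int_0^1e^{-4\rho s^2}\sqrt{1-s^2}\,ds .
\]
Replacing $\sqrt{1-s^2}$ by $1$ on $[0,\infty)$ gives $2\sqrt{\rho/\pi}$. Hence, for $\rho\ge\delta$,
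\begin{equation}\label{eq:mean}
\Lambda'(0)-\epsilon\mu_1(\rho)\asymp\epsilon^2,\qquad\mu_1'(\rho)=2e^{-2\rho}\mathrm I_0(2\rho)=O(\epsilon).
\end{equation}

\subsection{Range I: bounded mean count}

Here $n\to\infty$. We may assume that $\rho\to\rho_*$ and $y/n\to s\in[\Lambda'(0),2\sqrt{\rho_*}]$. Let $I(s)=\max_{\tau\ge0}\{\tau s-\Lambda(\tau)\}$, which is finite and continuous. The G\"artner--Ellis theorem~\cite[Theorem~2.3.6]{DZ} gives $\liminf n^{-1}\log G(y)\ge-I(s)$.

If $s>\Lambda'(0)$, the maximiser $\tau$ is positive, and $t=\tau/\sqrt{\rho_*}\le1$ by~\eqref{eq:Lambda}. Theorem~\ref{thm:mgf} bounds the left side of~\eqref{eq:false} by $\exp\{-n(I(s)+\rho_*t^4/288-o(1))\}$.

If $s=\Lambda'(0)$, then $I(s)=0$. Now $\psi(\rho,t)\le\log\lambda(\rho,t)=t\mu_1(\rho)+O(t^2)$. By Lemma~\ref{lem:depoi} with a small fixed $t$, and by~\eqref{eq:mean}, the left side of~\eqref{eq:false} is exponentially small. Both cases contradict~\eqref{eq:false}.

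\subsection{Range II: the deep tail}

Here $V=d^c$, or $V=d$ with $n$ even. Call a vector $a$ in~\eqref{eq:max} \emph{dominant} if $|a|^2$ has its maximal value $nv$. There are $\nu=2$ dominant vectors, except for $d^c$ with odd $n$, where $\nu=2n$. Their entries form one and the same symmetric multiset, with $\max|a_i|\le v$, $\max a_i^2\le2v$ and $1\le v\le4$. Put
\[
k=\sqrt\rho\,y,\qquad t=\frac k{Nv}\le1,\qquad\tau=t\sqrt\rho\ge6.5\sqrt{\log\rho},\qquad z=t\sqrt{Nv}.
\]
Then $G(y)\ge\bar\Phi(z)$. Let $m_a=n^{-1}\sum_ie^{ta_i}$, and let $m_*$ be its value at a dominant vector. The $2j$th moment of the entries of a dominant vector is at most $2^{j-1}v^j$, while that of $\mathcal N(0,v)$ is at least $3^{j-1}v^j$. Hence
\begin{equation}\label{eq:lazy}
m_*^N\le\exp\{z^2/2-\delta Nt^4\}.
\end{equation}

Any other vector $a$ has $j\ge1$ more zero entries than a dominant one, and there are at most $2n\binom nj$ such vectors. The entries $2$ and $-2$ alternate, so $n(m_a-m_*)$ equals $-2j\sinh^2t$. The exception is $d$ with $a_1=a_n$, where there is an additional term $\pm2\sinh t\,(\cosh t-1)$. In all cases $m_a\le m_*-jt^2/n$, because $t\le1$. Since $m_*<4$,
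\[
m_a^N\le m_*^Ne^{-j\tau^2/4}\le m_*^N\rho^{-10j}.
\]
By Markov's inequality,
\begin{equation}\label{eq:nondom}
\sum_{a\text{ not dominant}}\Pr(a\cdot X\ge k)\le2n\{(1+\rho^{-10})^n-1\}\,e^{-z^2/2-\delta Nt^4}.
\end{equation}

Suppose that $Nt^4\ge C\log N$ with $C$ large. Apply Markov's inequality to the dominant vectors too. As $Nt^4\ge n/\rho$ and $z\le2\sqrt N$, the total is $o(\bar\Phi(z))$, which contradicts~\eqref{eq:false}.

Otherwise $t\to0$ and $n\le\rho^2$, so the sum in~\eqref{eq:nondom} is $o(t)\bar\Phi(z)$. Distinct dominant vectors satisfy $|a-a'|^2\ge8$. Thus $|\frac12(a+a')|^2\le nv-2$, and $\Pr(a\cdot W\ge y,\,a'\cdot W\ge y)\le e^{-z^2/2-\tau^2}$. Bonferroni's inequality gives
\begin{equation}\label{eq:bonf}
G(y)\ge\nu\bar\Phi(z)(1-o(t)).
\end{equation}

Apply Lemma~\ref{lem:tilt} to $U=a\cdot X$ with $a$ dominant, $U'\sim\mathcal N(0,Nv)$ and $\sigma^2=Nv$. A tilted summand of $U$ has two atoms of mass at least $\delta$, at distance $2$ or $4$. As $4T<2\pi$, we get $|\chi(\theta)|\le e^{-\delta N\theta^2}$ for $|\theta|\le T$. The cumulant generating function of a summand is $vs^2/2+O(s^4)$, so
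\[
|\chi-\chi'|\le CN|\theta|(t+|\theta|)^3e^{-\delta N\theta^2}\qquad\text{for small }|\theta| .
\]
Hence $\mathcal E=O(\sqrt Nt^3)=o(t+Nt^4)$. With~\eqref{eq:lazy}, the lemma gives $\Pr(a\cdot X\ge k+c)\le e^{-\delta t}\bar\Phi(z)$. Summing over $a$ and using~\eqref{eq:bonf} contradicts~\eqref{eq:false}.

\subsection{Range III: few cells}\label{ssec:few}

Let $\Pi$ denote any positive quantity bounded by $(n\log\rho)^C$. The exponents $C$ do not depend on $\delta_0$, and we choose $\delta_0$ so that each of the finitely many $\Pi$'s below is at most $\rho^{1/100}$. We prove that
\begin{equation}\label{eq:few}
\Pr\bigl(V(X)\ge\sqrt\rho\,y+2\bigr)\le(1+\Pi\epsilon^{3/2})\,G(y)\qquad\text{for }\med\le y\le27n\sqrt{\log\rho}.
\end{equation}
Applied at $y+(c-2)\epsilon$ and combined with Lemma~\ref{lem:iso}, this contradicts~\eqref{eq:false}, since $\Pi\epsilon^{3/2}=o(\epsilon/\sqrt n)$.

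\emph{The local expansion.} Let $\gamma$ denote the standard Gaussian measure on the hyperplane $\sum x_i=0$, and also its density. Then $G(y)=\gamma(V\ge y)$. The vector $\epsilon(X-\rho\one)$ lies on a translate of $\epsilon\mathbb A$, where $\mathbb A$ is the lattice of integer vectors with sum zero. Let $\gamma^\#$ give each point $x$ of this translate the mass $\gamma(x)$ times the covolume.

We have $G(y)\ge e^{-Cn\log\rho}$. So, by Bernstein's inequality, the region $|x|\ge\frac12(n\log\rho)^2$ contributes $O(\epsilon^2G(y))$ to everything below. We therefore restrict all sums and integrals to the ball of radius $(n\log\rho)^2$. On this ball, Stirling's formula shows that the law of $\epsilon(X-\rho\one)$ is
\begin{equation}\label{eq:stirling}
\Bigl\{1+\frac\epsilon6\sum x_i^3+O(\Pi\epsilon^2)\Bigr\}\gamma^\# .
\end{equation}

\emph{Thin sets.} For an interval $J\subset[y-\epsilon^{1/3},y+\epsilon^{1/3}]$ and for $s\le\epsilon^{1/3}$,
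\begin{equation}\label{eq:thin}
\gamma(V\in J)\le\Pi|J|\,G(y),\qquad\gamma\bigl(V\in J,\ \min_i|x_{i+1}-x_i|\le s\bigr)\le\Pi|J|s\,G(y),
\end{equation}
where the minimum runs over the edges. To see this, put $\beta=(n\log\rho)^{-5}$. Dilations by factors in $[1,1+\beta]$, and translations of length at most $\beta$, change measures in the ball by a bounded factor. Dilating $\{V\in J\}$ by factors in $[1+\beta/2,1+\beta]$, spaced by $3|J|/y$, gives at least $1/(\Pi|J|)$ disjoint copies inside $\{V\ge y(1+\beta/3)\}$. This proves the first bound. For the second, fix $i$ and translate the union of the dilated copies by multiples of $3s(e_i-e_{i+1})$. This gives at least $1/(\Pi s)$ disjoint copies inside $\{V\ge y\}$.

\emph{The cubic term.} Put $k=y+2\epsilon$. Tile the hyperplane by parallelepipeds of diameter $\Pi\epsilon$ centered at the lattice points; we call them tiles. By~\eqref{eq:thin}, the sum of $\sum x_i^3$ against $\gamma^\#$ over $\{V\ge k\}$ differs from the corresponding Gaussian integral by at most $\Pi\epsilon G(y)$. That integral vanishes, because $V$ is even. By~\eqref{eq:stirling}, it remains to prove~\eqref{eq:few} with $\gamma^\#(V\ge k)$ on the left.

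Put $R=\sqrt\epsilon$, and split $\one\{v\ge k\}=g(v)+f(v)$, where
\[
g(v)=\min\{1,(v-k)_+/R\},\qquad f(v)=\{1-(v-k)/R\}_+\one\{v\ge k\}.
\]

\emph{The continuous part.} On a tile where $g(V)$ is affine, the midpoint rule has error at most $\Pi\epsilon^2/R$ times the measure of the tile, and no error if $g(V)=0$ there. Every other tile meets $\{V=k\}$, or $\{V=k+R\}$, or a wall $x_i=x_{i+1}$ within $\{k\le V\le k+R\}$. By~\eqref{eq:thin} these tiles have total measure at most $\Pi\epsilon G(y)$, and on them the error factor is $\Pi\epsilon/R$. Hence
\[
\int g(V)\,d\gamma^\#\le\int g(V)\,d\gamma+\Pi\epsilon^{3/2}G(y).
\]

\emph{The jump.} Lattice points within $\Pi\epsilon$ of a wall contribute at most $\Pi\epsilon RG(y)$ to $\int f(V)\,d\gamma^\#$, by~\eqref{eq:thin}. Every other point lies deep inside a cone on which $V=a\cdot x$.

Apply Euclid's algorithm to the integers $a\cdot(e_i-e_n)\in[-4,4]$. It yields a basis of $\mathbb A$ of bounded length in which all vectors but one are orthogonal to $a$. The remaining vector $b$ has $|a\cdot b|\le4$. In this cone we use the centered tiles of this basis. They are disjoint, they stay in the cone, and on each of them $V$ differs from its central value by at most $2\epsilon$.

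The function $\tilde f(v)=\{1-(v-k)/R\}_+\one\{v\ge y\}$ is convex on $[y,\infty)$, and $y=k-2\epsilon$. By Jensen's inequality, $f(V)$ at the center of a tile is at most the average of $\tilde f(V)$ over the tile. The density $\gamma$ varies by a factor $1+\Pi\epsilon$ on a tile, and $\int\tilde f(V)\,d\gamma\le\Pi RG(y)$. So
\[
\int f(V)\,d\gamma^\#\le\int\tilde f(V)\,d\gamma+\Pi\epsilon^{3/2}G(y).
\]
Finally $g+\tilde f\le\one_{[y,\infty)}+(2\epsilon/R)\one_{[y,k]}$. One more use of~\eqref{eq:thin} proves~\eqref{eq:few}.

\section{Many cells}\label{sec:many}

It remains to treat range~IV. We may assume that we are in one of two cases:
\begin{enumerate}
\item[(a)] $y/n\to\Lambda'(0)$. Then put $\Delta=n\{\Lambda'(0)-\epsilon\mu_1(\rho)\}$, so that $\Delta\asymp n\epsilon^2$ by~\eqref{eq:mean}.
\item[(b)] $y/n\ge\Lambda'(0)+\delta$. Then put $\Delta=0$.
\end{enumerate}
Put $y_1=y+\Delta$, and let $\tau$ be the least number $\ge n^{-3/4}$ with $n\Lambda'(\tau)\ge y_1$. Then
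\[
y_1=n\Lambda'(\tau)+o(\sqrt n),\qquad\tau\le14\sqrt{\log\rho}.
\]
In case (a) we have $\tau\to0$, and in case (b) we have $\tau\ge\delta$. Put $H=2+\tau$ and $t=\epsilon\tau$. Every fixed power of $H$ is smaller than every positive power of $n$ or $\rho$. Also $N\le n^C$.

Let $\zeta$ be a minimiser in~\eqref{eq:psi}. Since $\omega\le\max w\le C\epsilon$, Lemma~\ref{lem:identity} gives
\begin{equation}\label{eq:zeta}
0\le\rho-\zeta\le C\tau H .
\end{equation}
Let $\mu$ be the law of $\epsilon(\Poi(\zeta)-\rho)$, and let $M(\xi,\eta)$ be the function $M_n$ of Section~\ref{sec:transfer} for this law. For the normal law the corresponding function is $\Gamma(\xi)e^{-n\eta^2/2}$, where $\Gamma(\xi)=\E e^{\xi Y}$.

\begin{lemma}[Decay]\label{lem:decay}
For real $\theta,\eta$ with $|\theta|\le T/\epsilon$ and $|\eta|\le\pi/\epsilon$,
\[
|M(\tau+\ii\theta,\eta)|\le M(\tau,0)\exp\{-nH^{-C}\min(1,\theta^2+\eta^2)\}.
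\]
The same bound holds for the normal law, for all real $\theta$ and $\eta$.
\end{lemma}

\begin{proof}
Under the product law tilted by $e^{\tau V}$, condition on all coordinates except the pairs in positions $(3j-1,3j)$, where $3j<n$. These pairs become independent. A pair $(x,x')$ with neighbours $p,q$ has weight $e^{\tau v}$, where $v=|x-p|+|x'-x|+|q-x'|$. It suffices to bound the characteristic function of $(v,x+x')$ by $1-H^{-C}\min(1,\theta^2+\eta^2)$, uniformly in $p$ and $q$.

We have $|v(x,x')-v(0,0)|\le2|x|+2|x'|$. So the box $|x|,|x'|\le CH$ has conditional probability at least $0.99$, and the logarithm of the conditional mass function is $CH$-Lipschitz on twice this box. Cut the box into lattice squares with side about $\delta/H$. On each square the conditional law is at least half its mass times the uniform law. The squares that meet one of the lines $x=p$, $x=x'$, $x'=q$ have total probability $O(\delta)$, because they have about $1/\delta$ disjoint translates of comparable probability.

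On any other square $v$ is affine, with gradient $(a,a')\in\{0,\pm2\}^2$. Here $a=a'$ only if $p,x,x',q$ is strictly monotone. Exchanging $x$ and $x'$ maps this event injectively into its complement and increases $v$, so the event has probability at most $\frac12$. Hence squares with $a\ne a'$ carry probability at least $\frac13$.

On such a square the two lattice frequencies are $\epsilon(\eta+a\theta)$ and $\epsilon(\eta+a'\theta)$. Since $4T<2\pi$, one of them is at distance at least $\delta\epsilon(|\theta|+|\eta|)$ from $2\pi\mathbb Z$. The formula for a geometric sum gives the required bound for the uniform law on the square, and hence for the pair. In the normal case the proof is the same, without periodicity.
\end{proof}

\begin{lemma}[Comparison near the tilt]\label{lem:analytic}
On a polydisc $|\xi-\tau|,|\eta|\le\delta/H$, the functions $\Lambda$ and $\log\Gamma-n\Lambda$ are holomorphic and differ from their values at $\tau$ by at most $1$. On this polydisc
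\[
M(\xi,\eta)=\Gamma(\xi)\exp\{-n\eta^2/2+nF(\xi,\eta)+A(\xi,\eta)\},
\]
where $F$ and $A$ are holomorphic and $O(H^C\epsilon)$, and their even parts in $\eta$ are $O(H^C\epsilon^2)$. Moreover $\partial_\eta F(\tau,0)=0$, and $F(\xi,0)=\log\lambda(\zeta,\epsilon\xi)-\Lambda(\xi)$ for real $\xi\ge0$.
\end{lemma}

\begin{proof}
\emph{The run coefficients.} Put $\Theta=e^{2\tau^2}$ and $b_k^{pq}=\Theta^{3(p+q)/4-k}B_k^{pq}$. We omit $b_1^{11}$, which is not needed for $n\ge2$. With a large constant $C_1$, use the norm
\[
\|b\|=\Theta|b_1^{00}|+|b_1^{10}|+|b_1^{01}|+\sup_{k\ge2,\,p,\,q}k!\,C_1^{-k}\Theta^{k-2}|b_k^{pq}| .
\]
We write $b[\mu]$, $b[\check\mu]$ and $b[\varphi]$ for these sequences under $\mu$, under its reflection $\check\mu$, and under the normal law.

Let $|\xi-\tau|,|\eta|\le1/H$. We have $k!B_k^{pq}=\E f(Z_1,\ldots,Z_k)$, where $f$ is the integrand of $B^{pq}_k$ evaluated at the order statistics. This $f$ is continuous, and smooth off the hyperplanes $x_i=x_j$. For $k\ge2$ it is bounded by
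\begin{equation}\label{eq:envelope}
C^k\sum_{i\ne j}\exp\Bigl\{(2-q)\tau x_i-(2-p)\tau x_j+\frac CH\sum_l|x_l|\Bigr\}.
\end{equation}
For $k=1$ it is bounded by $\exp\{(p-q)\tau x+C|x|/H\}$. Its first two derivatives obey the same bounds with an extra factor $CH^2$. Integration gives $\|b[\varphi]\|\le C$.

By Stirling's formula for $|x|\le\rho^{1/10}$, a Chernoff bound beyond, and~\eqref{eq:zeta},
\[
\mu(\{x\})=\epsilon\varphi(x)\{1+\epsilon\pi_3(x)\}+r(x),\qquad\pi_3(x)=\frac{x^3}6-\frac x2-(\rho-\zeta)x .
\]
Here $\sum_x|r(x)|e^{sx+C|x|/H}\le H^{C'}\epsilon^2e^{s^2/2}$ for $|s|\le2\tau$. Multiply out $k$ such factors, and replace the lattice sum by an integral using the midpoint rule.

We measure errors relative to the Gaussian mean of the bound on $f$. Terms that contain $r$, or two factors $\pi_3$, are $O(C^kH^C\epsilon^2)$. So is the midpoint error on cubes where $f$ is smooth. On the remaining cubes two coordinates of the center coincide. These cubes carry a fraction $O(C^k\epsilon)$ of the mean of~\eqref{eq:envelope}, and their relative error is $O(C^kH^C\epsilon)$. Since $\pi_3$ is odd, reflection changes only its sign. Therefore
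\begin{equation}\label{eq:bcompare}
\|b[\mu]-b[\varphi]\|\le H^C\epsilon,\qquad\|b[\mu]+b[\check\mu]-2b[\varphi]\|\le H^C\epsilon^2 .
\end{equation}

\emph{The roots.} Let $b^0$ be $b[\varphi]$ at $(\tau,0)$. For arbitrary $b$ put $b^{pq}(s)=\sum b_k^{pq}s^k$, and define $M_n(b)$ by~\eqref{eq:runs} with $\kappa=s/\Theta$. We claim that on a ball $\|b-b^0\|<\delta$ of fixed radius,
\begin{equation}\label{eq:holo}
M_n(b)=\exp\{n\mathcal F(b)+\mathcal A(b)\},\qquad\mathcal F=\log(\Theta/s_+).
\end{equation}
Here $s_+$ continues the positive root of $b^{00}(s)=1$, and $\mathcal F,\mathcal A$ are holomorphic and within $1$ of their values at $b^0$.

Suppose first that $\tau$ is bounded. At $b^0$ the coefficients are nonnegative and $b_1^{00}>0$. So the positive root is simple, and it is the only root in a slightly larger closed disc. The residue there is nonzero. By compactness and Rouch\'e's theorem this persists uniformly on a small ball. The residue theorem gives~\eqref{eq:holo}, the remaining contour integral being exponentially smaller.

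Now let $\tau$ be large. Write $\vartheta$ for any quantity that is uniformly small when $\delta$ is small and $\tau$ is large. At $b^0$ we have
\[
b_1^{00}=1/\Theta,\qquad0\le b_3^{00}\le C/\Theta,\qquad b_1^{10}=b_1^{01}=1,
\]
and $b_2^{00},b_2^{10},b_2^{01}\to1$ as $\tau\to\infty$. So for $b$ in the ball and $|s|\le2$,
\[
b^{00}(s)=(1+\vartheta)s^2+O(1/\Theta),\qquad b^{10}(s),\,b^{01}(s)=s+s^2+\vartheta .
\]
There are exactly two roots $s_\pm=\pm1+\vartheta$ in this disc. Subtract the equations for $s_+$ and $s_-$, and separate the even and odd parts of $b^{00}$. This gives
\[
E:=\log(-s_-/s_+)=(1+\vartheta)\,(b_1^{00}+b_3^{00})\big|_{b^0}.
\]
Thus $E=(1+\vartheta)E^0$, where $E^0\asymp1/\Theta$ is the positive value at $b^0$. By the residue theorem, $M_n(b)$ is a fixed power of $\Theta$ times
\[
s_+^{-n}\bigl\{A_++(-1)^ne^{-nE}A_-+O((2/3)^n)\bigr\}.
\]
For $d^c$ we have $A_\pm=1$. For $d$ we have $A_+=2+\vartheta$ and $A_-=\vartheta$. Moreover $|e^{-nE}-e^{-nE^0}|\le|\vartheta|(1-e^{-nE^0})$, and $(2/3)^n=o(1/\Theta)$ because $\Theta\le n^C$. So the expression in braces is $1+\vartheta+o(1)$ times its value at $b^0$, also for odd $n$. This proves~\eqref{eq:holo}.

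\emph{Conclusion.} By Cauchy's estimates, $b[\varphi]$ stays in a quarter of the ball when $(\xi,\eta)$ is in a small enough polydisc of radius $\delta/H$. On half the ball, $\mathcal F$ and $\mathcal A$ have bounded first and second derivatives. For the normal law $\mathcal F=\Lambda(\xi)-\eta^2/2$, because the sum of a normal sample is independent of its differences. Put
\[
F=\mathcal F(b[\mu])-\mathcal F(b[\varphi]),\qquad A=\mathcal A(b[\mu])-\mathcal A(b[\varphi]).
\]
Replacing $\mu$ by $\check\mu$ has the same effect on $B^{00}$ and on $M_n$ as replacing $\eta$ by $-\eta$. So~\eqref{eq:bcompare} and Taylor's formula give the stated bounds. The formula for $F(\xi,0)$ is~\eqref{eq:root}. Finally, an imaginary $\eta$ changes the Poisson parameter, and~\eqref{eq:deriv} gives $\partial_\eta F(\tau,0)=\ii\epsilon(\E P-\rho)=0$.
\end{proof}

Put $D(\xi)=F(\xi,0)$, $\psi=\psi(\rho,t)$ and $\chi_Y(\theta)=\Gamma(\tau+\ii\theta)/\Gamma(\tau)$. Note that $D$, $D'$ and $D''$ are $O(H^C\epsilon^2)$ on half the disc.

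\begin{lemma}[The multinomial transform]\label{lem:transform}
For real $\theta$ with $|\theta|\le T/\epsilon$,
\[
\frac{\E e^{(\tau+\ii\theta)\epsilon V(X)}}{\Gamma(\tau)}=e^{n\{\psi-\Lambda(\tau)\}}\Bigl[e^{\ii n\theta D'(\tau)}\chi_Y(\theta)+O\bigl(H^C\epsilon^2e^{-n\theta^2/H^C}+e^{-\sqrt n}\bigr)\Bigr].
\]
\end{lemma}

\begin{proof}
Condition the Poisson counts on the total $N$. Fourier inversion and Stirling's formula give
\[
\E e^{\xi\epsilon V(X)}=\{1+O(1/N)\}\,e^{n\{\psi-\Lambda(\tau)-D(\tau)\}}\sqrt{\frac n{2\pi}}\int_{-\pi/\epsilon}^{\pi/\epsilon}M(\xi,\eta)\,d\eta .
\]
Take $\xi=\tau+\ii\theta$. By Lemma~\ref{lem:decay}, points outside half the polydisc contribute only to the term $e^{-\sqrt n}$, and the same is true for the normal law. Inside, put $r^2=n(\theta^2+\eta^2)$. Lemma~\ref{lem:analytic} and Cauchy's estimates give
\[
nF+A=nD(\tau)+\ii n\theta D'(\tau)+R_o+R_e ,
\]
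where $R_o$ is odd in $\eta$ and $R_e$ is even, with
\[
|R_o|\le H^C\epsilon(1+r^2),\qquad|R_e|\le H^C\epsilon^2(1+r^2).
\]
The bound on $R_o$ uses $\partial_\eta F(\tau,0)=0$. Averaging over $\pm\eta$ replaces $e^{R_o}$ by $\cosh R_o$. Since $|\chi_Y(\theta)|e^{-n\eta^2/2}\le e^{-r^2/H^C}$, the error in the integrand is $O(H^C\epsilon^2e^{-r^2/H^{C'}})$. Integrating in $\eta$ proves the lemma.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:tilt} with
\[
U=V(X)+\sqrt\rho\,\Delta,\qquad U'=\sqrt\rho\,Y-Z,\qquad k=\sqrt\rho\,y_1,\qquad\sigma=\sqrt\rho\,\sigma_Y .
\]
Here $Z$ is an independent sum of two uniform variables on $[0,1/N]$, and $\sigma_Y^2$ is the variance of $Y$ tilted by $e^{\tau Y}$. The term $Z$ makes $\chi'$ integrable. It changes the transforms by $O(1/N)$ in the range that we use, and $\Pr(U'\ge k)\le G(y_1)$.

We check the hypothesis on the density. By Lemmas~\ref{lem:decay} and~\ref{lem:analytic}, we have $nH^{-C}\le\sigma_Y^2\le nH^C$. The tilted mean of $Y$ is $n\Lambda'(\tau)+O(H)$, which is $y_1+o(\sigma_Y)$; in case (b) we use that $y_1=n\Lambda'(\tau)$ exactly. The third derivative of $\log\chi_Y$ is $O(nH^C)$ near $0$. For $|\theta|\ge n^{-2/5}$, Lemma~\ref{lem:decay} gives $|\chi_Y(\theta)|\le e^{-n^{1/6}}$. Since $N\le n^C$, Fourier inversion yields $\sigma f(k+\sigma s)\to\varphi(s)$ uniformly.

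By Lemma~\ref{lem:transform},
\[
\mathcal E\le H^C\bigl\{\epsilon^2+|nD'(\tau)+\Delta|/\sqrt n\bigr\},
\]
and Lemma~\ref{lem:tilt} gives
\begin{equation}\label{eq:final}
\Pr\bigl(V(X)\ge\sqrt\rho\,y+c\bigr)\le G(y_1)\exp\Bigl\{n(\psi-\Lambda(\tau))+\tau\Delta+H^C\epsilon^2+C\mathcal E\Bigl(1+\frac1{\tau\sigma_Y}\Bigr)\Bigr\}.
\end{equation}

In case (b), $y_1=y$ and $\mathcal E\le H^C\sqrt n\,\epsilon^2$. By Proposition~\ref{prop:mono}, the exponent in~\eqref{eq:final} is at most
\[
-n\tau^4\epsilon^2/288+H^C\sqrt n\,\epsilon^2 .
\]
This is eventually negative, which contradicts~\eqref{eq:false}.

In case (a), $H$ is bounded and the disc contains $0$. We have $D(0)=0$ and $D'(0)=\epsilon\mu_1(\zeta)-\Lambda'(0)$. By~\eqref{eq:mean} and~\eqref{eq:zeta},
\[
nD'(\xi)+\Delta=O(n\tau\epsilon^2)\quad(0\le\xi\le\tau),\qquad\psi-\Lambda(\tau)=D(\tau)+O(\tau^2\epsilon^2).
\]
Hence $\mathcal E=O(\epsilon^2(1+\tau\sqrt n))$. As $\tau\sigma_Y\ge\delta n^{-1/4}$, the exponent in~\eqref{eq:final} is
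\[
O\bigl(\epsilon^2\{n\tau^2+\tau\sqrt n+n^{1/4}\}\bigr)=o\bigl(\epsilon^2\{\sqrt n+n\tau\}\bigr).
\]
On the other hand, $y_1-\med\ge\delta n\tau-o(\sqrt n)$ because $\Lambda''(0)>0$. With $\Delta\asymp n\epsilon^2$, Lemma~\ref{lem:iso} gives
\[
G(y_1)\le G(y)\exp\{-\delta\epsilon^2(\sqrt n+n\tau)\}.
\]
This contradicts~\eqref{eq:false} again, and the proof is complete.
\end{proof}

\section{Discussion}\label{sec:discussion}

\emph{What is guaranteed.} Under the uniform null, one table of the limit law for each $n$ gives critical values of guaranteed level for all large $N$, in the range of Theorem~\ref{thm:main}. The threshold $N_0$ depends neither on $n$ nor on $\alpha$. For fixed $n$ and $\alpha$, the size of this test tends to $\alpha$. When $N/n$ stays bounded, the test remains valid but becomes very conservative. The optimal shift $2$ is half the span of the alternating contrast $2\sum(-1)^iX_i$, which governs the far tail of $d^c$ for even $n$.

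\emph{What is explicit.} The proof of Theorem~\ref{thm:main} does not produce a numerical value of $N_0(c)$. So that theorem does not by itself certify a test at a given $N$. Theorem~\ref{thm:mgf} does, for every $n$, $N$ and $\alpha$, with the usual loss of a Chernoff bound. It needs only the single function $\Lambda$.

\emph{What is not covered.} We prove nothing about non-uniform nulls, about the lower tail, or about the size of the gamma and Cornish--Fisher rules of~\cite{BE}.

\section{Open problems}\label{sec:open}

\begin{enumerate}
\item \textbf{Small samples.} Does Theorem~\ref{thm:main}(a) hold with $c=3$ for every $N\ge1$? Even a moderate explicit value of $N_0(3)$ would be useful.
\item \textbf{The linear statistic.} Find the optimal shift for $d$ when $n$ is even. For odd $n$, find the smallest level at which a bounded shift still works.
\item \textbf{Other graphs.} Lemma~\ref{lem:ties} uses the recursion~\eqref{eq:riccati}, which is specific to paths and cycles. For which other graphs of cells does the limit law of the total variation give a guaranteed level?
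\end{enumerate}

\end{document}
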